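# Ambiguity Comes in Degrees: When Deep Ensemble Beats Its Members at Low Coverage under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Cao and Luo proved that an averaging ensemble has a lower selective risk than its members at low coverage. Their model divides the samples into two kinds: on one the members agree exactly, and on the other their outputs have a bounded joint density. We remove this dichotomy and every density condition. The members may be arbitrarily dependent, provided the confidence scores are atomless and come arbitrarily close to 1. We define a graded ambiguity and assume only that discounting samples by their ambiguity lowers the member's limiting risk at high confidence. Then, for every small coverage, the ensemble reaches at least that coverage with a strictly lower risk. The same holds at equal coverage if the ensemble's risk has a limit at zero coverage, a proviso that cannot be dropped. The earlier theorem is a special case. Under additional tail conditions, we find the exact limiting ratio of the two risks even when both vanish, and we give a closed-form range of coverage whose exponent has the optimal order.

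## 1 Introduction

A selective classifier answers only when its confidence is high, and is judged by its error rate on the inputs it answers [1]. Deep Ensemble [2], which averages the predictive distributions of $M$ models, is among the strongest methods for this task [3]. Jensen's inequality does not explain its success, because averaging changes which inputs are answered.

Ding, Cao and Luo [4] gave an explanation for low coverage. They split the samples into *definite* ones, on which all members coincide, and *ambiguous* ones, on which the outputs have a bounded joint density. At high confidence the ensemble keeps essentially only definite samples, so it wins if ambiguous samples are harder.

Separately trained networks do not coincide exactly, and this matters. If exact agreement is relaxed to agreement within an arbitrarily small tolerance, the theorem becomes false (Appendix B). We show that the explanation can nevertheless be recovered for arbitrary members, by counting a sample of ambiguity $H$ as definite with weight about $1/H$. Our contributions are as follows.

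- **No dichotomy and no densities (Theorem 1).** For atomless confidences that reach arbitrarily close to 1, one assumption suffices: this weighting lowers the member's limiting risk. The ensemble then reaches every small target coverage with a lower risk, and it wins at equal coverage if its own risk converges. When the relevant limits exist, the assumption is also necessary for a positive limiting gain. This contains the theorem of [4] (Proposition 1).
- **Vanishing risks (Theorem 2).** Under power-law tails and convergence conditions, we compute the limiting ratio of the two risks. When the risks vanish, it is no longer enough that ambiguous samples be harder.
- **An explicit range (Theorems 3 and 4).** Under linear tail bounds and a risk gap $\gamma$, the ensemble beats a random member for all target coverages up to $M^{-O(1/\gamma)}$, times an explicit factor. The order of this exponent is optimal.

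## 2 Problem Formulation

Let $(x,y)$ be a random sample with finitely many classes. Members $1,\dots,M$, with $M\ge2$, output probability vectors $\pi_i(x)$, and the ensemble outputs $\pi_E=\frac1M\sum_i\pi_i$. Each model has a prediction $f=\arg\max_k\pi^k$, a loss $\ell=\mathbf 1_{f(x)\ne y}$, a confidence $\kappa=\max_k\pi^k$ and a *doubt* $D=1-\kappa$. Its coverage and selective risk at threshold $t$ are
$$\phi(t)=P(\kappa\ge t),\qquad R(t)=\mathbb E[\ell\mid\kappa\ge t].$$
We write $R(t\mid B)$ for the risk further conditioned on an event $B$, and $R[\phi]$ for the risk at coverage $\phi$. We abbreviate $\mathbb E[X\mathbf 1_B]$ to $\mathbb E[X;B]$.

The subscript $*$ denotes the member used for comparison. Its index is drawn from weights $\lambda_1,\dots,\lambda_M$, independently of $(x,y)$, and $\lambda_{\min}$ is the smallest positive weight. A point mass gives a *fixed member*, as in [4]. Uniform weights give the *random member*. If the members are exchangeable jointly with $y$, the random member has the same risk-coverage curve as each fixed member.

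**Standing conventions.** Throughout, $\kappa_*$ and $\kappa_E$ have no atoms, and $\phi_E(t)>0$ for all $t<1$.

With $k=f_E(x)$, we have $D_E=\frac1M\sum_i(1-\pi_i^k)$ and $D_i\le1-\pi_i^k\le MD_E$. Therefore
$$\frac1M\sum_iD_i\le D_E,\qquad D_i\le MD_E,\qquad D_E<\frac1{2M}\ \Longrightarrow\ \ell_i=\ell_E\ \text{ for all }i.\tag{1}$$
In particular, $\phi\to0$ corresponds to $t\to1$ for both models.

## 3 Related Work

**The closest result.** Theorem 1 of [4] assumes a label $a\in\{0,1\}$, taking both values with positive probability, with the following properties.

- **(S1)** On $\{a=0\}$ all members coincide. Given $a=1$, the vector $(\pi_1^k,\dots,\pi_M^k)$ has a bounded density for each class $k$.
- **(S2)** The limits $r_j=\lim_{t\to1}R_*(t\mid a=j)$ satisfy $r_1>r_0$.
- **(S3)** Given either value of $a$, the density of $\kappa_*$ has a positive finite limit at 1.

It concludes that $R_E[\phi]<R_*[\phi]$ for all $\phi$ below some $\phi_0$. Appendix E of [4] bounds $\phi_0$ by a numerical search that takes the density bound as input. The idea of comparing the ensemble with the member's risk on unambiguous samples is due to that paper.

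**Ensembles and selective classification.** Measuring ambiguity by a Jensen gap goes back to Krogh and Vedelsby [5]. Theisen et al. [6] and Mattei and Garreau [7] study when ensembling helps in the absence of rejection. Rabanser and Papernot [8] decompose the gap between a selective classifier and an oracle. We know of no published extension of the theorem of [4] beyond (S1).

**Tails of dependent averages.** Reweighting a tail by a power is the content of Breiman's lemma [9], and our Lemma 3 is a standard argument of that kind. Tails of averages of dependent heavy-tailed scores are studied in [10, 11] under multivariate regular variation, which Theorem 1 does not require. Its proof lets a moment approach its point of divergence, a classical Abelian technique [12]. Theorem 3 uses Rüschendorf's factor-2 bound for averaged p-values; see [13].

## 4 Analysis

### 4.1 Graded Ambiguity and the Assumption

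A *scale* is a continuous nondecreasing function $G:[0,1)\to[1,\infty)$ with
$$\mathbb E\,G(\kappa_E)=\infty,\qquad \mathbb E\,G(\kappa_E)^\beta<\infty\quad\text{for all }0<\beta<1 .$$
Every ensemble has one: $G=1/\phi_E$ qualifies because $\phi_E(\kappa_E)$ is uniform. Given a scale, the *ambiguity* of a sample is
$$H=\frac{\sum_{i:\lambda_i>0}\lambda_iG(\kappa_i)}{G(\kappa_E)} .\tag{2}$$
It does not depend on the label, and it equals 1 when the members coincide.

If $\phi_E(1-\varepsilon)$ is of order $\varepsilon^\alpha$ with $\alpha>0$, then $G(t)=(1-t)^{-\alpha}$ is a scale, and $H$ becomes
$$H_\alpha=\sum_i\lambda_i(D_E/D_i)^\alpha\ \ge M^{-\alpha}.$$
For the random member, $H_\alpha\ge1$ by (1) and Jensen's inequality. In that case $H_1$ is the ensemble's doubt divided by the harmonic mean of the members' doubts.

Define the member's *discounted risk* by
$$\rho_\beta(t)=\frac{\mathbb E[\ell_*H^{-\beta};\kappa_*\ge t]}{\mathbb E[H^{-\beta};\kappa_*\ge t]} .$$
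For $0<\beta<1$, both expectations are finite by Lemma 1 below. Let $\rho^+$ and $\rho^-$ be the upper and lower limits of $\rho_\beta(t)$ as $t\uparrow1$ and $\beta\uparrow1$ jointly.

**Assumption 1.** *Discounting ambiguous samples lowers the member's risk:* $\rho^+<\liminf_{t\to1}R_*(t)$.

The exponent $\beta$ can often be set to 1. Suppose that $\inf H>0$ and $\liminf_{t\to1}\mathbb E[1/H\mid\kappa_*\ge t]>0$. Then $H^{-\beta}\to1/H$ uniformly, so
$$\rho^+=\limsup_{t\to1}\rho_1(t),\qquad\rho^-=\liminf_{t\to1}\rho_1(t).\tag{3}$$
If also $H\ge1$, declare each sample definite with probability $1/H$. Then $\rho_1(t)$ is exactly the member's selective risk on definite samples.

### 4.2 The Main Theorem

The proof rests on the following fact: dividing by $H$ converts the member's score into the ensemble's, with an error that is uniform over samples.

**Lemma 1.** *Let $G$ be any positive function, let $H$ be given by (2), and put $W_\beta=(G(\kappa_*)/H)^\beta$ for $0<\beta<1$. Then*
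$$\lambda_{\min}^{1-\beta}\,G(\kappa_E)^\beta\le\mathbb E[W_\beta\mid x,y]\le G(\kappa_E)^\beta .$$

**Theorem 1.** *Under the standing conventions, the following hold for any members, weights and scale.*

*(a) $\liminf_{t\to1}R_E(t)\le\rho^+$ and $\limsup_{t\to1}R_E(t)\ge\rho^-$.*

*(b) Suppose Assumption 1 holds, and let $0<\gamma<\liminf_{t\to1}R_*(t)-\rho^+$. Then there is $\phi_0>0$ such that*
$$R_E[\phi_0]<R_*[\phi]-\gamma\qquad\text{for all }\phi\in(0,\phi_0].\tag{4}$$
*If $R_E(t)$ converges as $t\to1$, then $\phi_0$ can be chosen so that also*
$$R_E[\phi]<R_*[\phi]-\gamma\qquad\text{for all }\phi\in(0,\phi_0].\tag{5}$$

*(c) If $R_E$ and $R_*$ converge and $\rho^+=\rho^-$, then $\lim R_E=\rho^+$. In this case $\lim R_E<\lim R_*$ if and only if Assumption 1 holds.*

Inequality (4) says that the ensemble answers at least as many inputs and has a lower risk. This is the comparison used in (E.1) of [4]. Rejecting some accepted inputs at random brings the coverage down to exactly $\phi$ without changing the risk. Inequality (5) needs no randomization.

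### 4.3 When the Assumption Holds

Assumption 1 follows from graded versions of (S2). For a cutoff $h>0$, put
$$F_t(h)=P(H\le h\mid\kappa_*\ge t),\qquad\Delta_t(h)=R_*(t\mid H>h)-R_*(t\mid H\le h).$$
Let $V_t=F_t(1-F_t)\Delta_t$, with $V_t(h)=0$ when $F_t(h)\in\{0,1\}$.

**Lemma 2.** *For $0<\beta<1$,*
$$R_*(t)-\rho_\beta(t)=\frac{\int_0^\infty V_t(h)\,h^{-\beta-1}\,dh}{\int_0^\infty F_t(h)\,h^{-\beta-1}\,dh}.$$

**Proposition 1.** *Assumption 1 holds in each of the following cases.*

*(i) $R_*$ converges, $\inf H>0$, and $\liminf_{t\to1}V_t(h)$ is nonnegative for every $h$ and positive on some interval.*

*(ii) $R_*$ converges, and there are $\gamma_0,\eta>0$ such that two conditions hold for all $t$ near 1. First, $\Delta_t(h)\ge\gamma_0$ wherever it is defined. Second, two independent samples accepted by the member have ambiguities satisfying $H'\ge(1+\eta)H$ with probability at least $\eta$.*

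*(iii) (S1)–(S3) hold and $G(t)=1/(1-t)$. In this case $R_E$ converges, so (5) contains the theorem of [4].*

For an example outside (S1), take two classes and let member $i$ give class 1 probability $1-U\xi_i$. Here $U$ is uniform on $(0,\frac12)$, the $\xi_i$ are uniform on $(\frac12,1)$, and all are independent. Let the error probability be any strictly increasing function of $H_1$. Almost surely no two members coincide. For either model, the law of $\xi$ among accepted samples does not depend on $t$ near 1. Hence case (i) applies, $R_E$ converges, and (5) holds.

### 4.4 Risks That Vanish at Zero Coverage

Both (S2)–(S3) and Assumption 1 force the member's risk to stay away from zero. The next theorem also allows $R_*[\phi]$ to decay like $\phi^\theta$.

**Theorem 2.** *Let $\alpha,c,c'>0$, $\theta\ge0$ and $\alpha'=(1+\theta)\alpha$. Suppose that, as $\varepsilon\to0$,*
$$P(D_*\le\varepsilon)\sim c\,\varepsilon^\alpha,\qquad P(\ell_*=1,D_*\le\varepsilon)\sim c'\varepsilon^{\alpha'},$$
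$$\mathbb E[1/H_\alpha\mid D_*\le\varepsilon]\to q>0,\qquad\mathbb E[1/H_{\alpha'}\mid\ell_*=1,D_*\le\varepsilon]\to q'.$$
*Then $\liminf_{\phi\to0}R_E[\phi]/R_*[\phi]\le q'/q^{1+\theta}$. If the law of $D_*/D_E$ also converges weakly under each of these two conditionings, then*
$$\lim_{\phi\to0}\frac{R_E[\phi]}{R_*[\phi]}=\frac{q'}{q^{1+\theta}}.$$

With $\theta=0$, the last statement gives a sufficient condition for the convergence of $R_E$ required in (5).

For $\theta>0$, the theorem adds information even within the model of [4]. Assume (S1), (S3) and $R_*(t\mid a=j)\sim r_j(1-t)^\theta$, with $r_j>0$ and $\theta<M-1$. Then $q$ is the limiting share of definite samples among those the member accepts, and
$$\frac{R_E[\phi]}{R_*[\phi]}\to\frac{q^{-\theta}r_0}{qr_0+(1-q)r_1}.\tag{6}$$
At small coverage the ensemble therefore wins if $r_1/r_0>(q^{-\theta}-q)/(1-q)$, and it loses if the reverse strict inequality holds. This threshold equals 1 at $\theta=0$ and exceeds 1 for $\theta>0$.

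### 4.5 The Range of Coverage

**Theorem 3.** *Take the random member and $H=H_1$. Let $0<\varepsilon_0<1/(2M)$ and $c,C,\gamma,r>0$. Suppose that $P(D_*\le\varepsilon)\le C\varepsilon$ for all $\varepsilon>0$, and that for $0<\varepsilon\le\varepsilon_0$,*
$$\mathbb E[1/H;D_*\le\varepsilon]\ge c\varepsilon,\qquad\rho_1(1-\varepsilon)\le r-\gamma,\qquad R_*(1-\varepsilon)\ge r.$$
*Put*
$$\phi_0=\tfrac12\,c\gamma\varepsilon_0\,(2M)^{-8C/(c\gamma)}.$$
*Then some coverage $\phi'\ge\phi_0$ satisfies $R_E[\phi']\le R_*[\phi]-c\gamma/(4C)$ for all $\phi\in(0,\phi_0]$.*

This range is small, but its exponent cannot be improved beyond a constant factor.

**Theorem 4.** *Let $M\ge2$.*

*(a) For every $0<\gamma\le10^{-4}$, there is an exchangeable ensemble that satisfies the hypotheses of Theorem 3 with $r=\frac12$, $c=\frac83$, $C=\frac{20}3$, $\varepsilon_0=\frac{3\gamma}{2M}$, and has*
$$R_*[\phi]=\tfrac12\ \text{ for }\phi\le6\gamma/M,\qquad R_E[\phi]>\tfrac12\ \text{ for }\phi>16\,M^{-1/(480\gamma)}.$$
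*For these parameters, the best possible $\phi_0$ in Theorem 3 thus satisfies $\ln(1/\phi_0)=\Theta(\gamma^{-1}\ln M)$.*

*(b) There is an exchangeable ensemble that satisfies Assumption 1, has $R_*[\phi]$ constant near 0, and has $R_E[\phi]>R_*[\phi]$ along a sequence $\phi\to0$. So the convergence condition for (5) cannot be dropped.*

## 5 Conclusion and Limitations

At low coverage, averaging acts on the member's accepted samples as a reweighting by inverse ambiguity. The model of [4] is the case in which the limiting weights are 0 and 1.

Our results concern population risks at low coverage. Theorem 4 shows that their hypotheses cannot yield a gain at all coverages. The ambiguity has the explicit form $H_\alpha$ for power-law tails, while in general its scale depends on the distribution of $\kappa_E$. We have not tested Assumption 1 on trained networks.

## A Proofs

### A.1 Proof of Lemma 1

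For $\lambda_i>0$, put $z_i=G(\kappa_i)/(H\,G(\kappa_E))$. Then
$$\sum_i\lambda_iz_i=1,\qquad\mathbb E[W_\beta\mid x,y]=G(\kappa_E)^\beta\sum_i\lambda_iz_i^\beta.$$
Concavity gives $\sum_i\lambda_iz_i^\beta\le1$. Since $z_i\le1/\lambda_{\min}$, we have $z_i^\beta\ge\lambda_{\min}^{1-\beta}z_i$, which gives the lower bound. □

### A.2 Proof of Theorem 1

Let $Z_\beta=\mathbb E\,G(\kappa_E)^\beta$. By monotone convergence, $Z_\beta\to\infty$ as $\beta\uparrow1$. Every $o(\cdot)$ below refers to this limit.

**Step 1.** We show that, for every $r\in[0,1]$,
$$\mathbb E[(\ell_*-r)W_\beta]=\mathbb E[(\ell_E-r)G(\kappa_E)^\beta]+o(Z_\beta).\tag{A.1}$$
On $\{D_E<1/(2M)\}$ we have $\ell_*=\ell_E$ by (1). By Lemma 1, the contributions of this event to the two expectations differ by at most $(1-\lambda_{\min}^{1-\beta})Z_\beta$. On the complement, each contribution has absolute value at most $G(1-\frac1{2M})$, again by Lemma 1. This proves (A.1).

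**Step 2.** We show that $\mathbb E H^{-\beta}=o(Z_\beta)$. Fix $0<\varepsilon<1/M$. If $D_E\le\varepsilon$, then $\kappa_*\ge1-M\varepsilon$. Splitting on this event and applying Lemma 1 gives
$$\mathbb EH^{-\beta}=\mathbb E[W_\beta\,G(\kappa_*)^{-\beta}]\le G(1-\varepsilon)+G(1-M\varepsilon)^{-\beta}Z_\beta.$$
Thus $\limsup_{\beta\uparrow1}\mathbb EH^{-\beta}/Z_\beta\le1/G(1-M\varepsilon)$. A scale is unbounded, so letting $\varepsilon\to0$ proves the claim.

**Step 3.** We prove (a). Let $\mu_\beta$ be the measure on $[0,1)$ with $\mu_\beta([0,t])=G(t)^\beta$. By Fubini's theorem, $Z_\beta=\int\phi_E\,d\mu_\beta$ and
$$\mathbb E[(\ell_*-r)W_\beta]=\int(\rho_\beta(t)-r)\,\mathbb E[H^{-\beta};\kappa_*\ge t]\,\mu_\beta(dt),\tag{A.2}$$
$$\mathbb E[(\ell_E-r)G(\kappa_E)^\beta]=\int(R_E(t)-r)\,\phi_E(t)\,\mu_\beta(dt).\tag{A.3}$$
Suppose that $\liminf R_E>\rho^+$. Choose $r,\eta\in(0,1)$ and $t_0<1$ such that $\rho_\beta(t)\le r$ and $R_E(t)\ge r+\eta$ for all $t\ge t_0$ and all $\beta$ near 1.

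Then (A.2) is at most $G(t_0)\,\mathbb EH^{-\beta}=o(Z_\beta)$, whereas (A.3) is at least $\eta Z_\beta-2G(t_0)$. This contradicts (A.1). The second inequality of (a) follows by the same argument with $1-\ell$ in place of $\ell$.

**Step 4.** For (b), choose $r$ with $\rho^+<r<\liminf R_*-\gamma$. Then $R_*[\phi]>r+\gamma$ on some interval $(0,\phi_1]$. By (a), some $\phi_0\in(0,\phi_1]$ has $R_E[\phi_0]<r$, which gives (4). If $R_E$ converges, then $R_E[\phi]<r$ for all small $\phi$, which gives (5). Part (c) follows from the two inequalities in (a). □

### A.3 Proof of Lemma 2

Write $\mathbb E_t$ for expectation given $\kappa_*\ge t$. Splitting $R_*(t)$ over $\{H\le h\}$ and $\{H>h\}$, as in (A.16) of [4], gives
$$\mathbb E_t[(R_*(t)-\ell_*)\mathbf 1_{H\le h}]=V_t(h).$$
Now substitute $H^{-\beta}=\beta\int_0^\infty\mathbf 1_{H\le h}\,h^{-\beta-1}dh$ into
$$R_*(t)-\rho_\beta(t)=\frac{\mathbb E_t[(R_*(t)-\ell_*)H^{-\beta}]}{\mathbb E_tH^{-\beta}}$$
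and apply Fubini's theorem. □

### A.4 Proof of Proposition 1

Since $R_*$ converges in (i) and (ii), it suffices there to bound the quotient in Lemma 2 below by a positive constant for $(t,\beta)$ near $(1,1)$.

**Case (i).** Let $h_0=\inf H$. Both integrands vanish for $h<h_0$, and $|V_t|\le1$. Fatou's lemma gives
$$\liminf_{t\to1}\int_{h_0}^\infty V_t(h)h^{-2}dh>0.$$
Replacing $h^{-2}$ by $h^{-\beta-1}$ changes this integral by at most $\int_{h_0}^\infty|h^{-\beta-1}-h^{-2}|\,dh$, which tends to 0 and does not depend on $t$. The denominator is at most $h_0^{-\beta}/\beta$, which stays bounded.

**Case (ii).** Let $\beta\ge\frac12$, and let $X,X'$ be independent copies of $H^{-\beta}/\mathbb E_tH^{-\beta}$ given $\kappa_*\ge t$. Put
$$d=\mathbb E|X-X'|=2\int_0^\infty P(X\ge s)P(X<s)\,ds.$$
Lemma 2 and a change of variables give $R_*(t)-\rho_\beta(t)\ge\gamma_0d/2$.

Jensen's inequality gives $d\ge\mathbb E|X-1|\ge\frac12P(X<\frac12)$. Put $\zeta=1-(1+\eta)^{-1/2}$. With probability at least $\eta-2d$, both $X\ge\frac12$ and $X'\le(1-\zeta)X$. Hence $d\ge(\eta-2d)\zeta/2$, and so $d\ge\eta\zeta/4$.

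**Case (iii).** By (S3), $P(a=j,D_*\le\varepsilon)\sim c_j\varepsilon$ with $c_j>0$. If $D_E\le\varepsilon$, then some class $k$ has $\pi_i^k\ge1-M\varepsilon$ for all $i$. So (S1) gives, as in Lemma 1 of [4],
$$P(a=1,D_E\le\varepsilon)=O(\varepsilon^M).\tag{A.4}$$
Consequently $\phi_E(1-\varepsilon)\sim c_0\varepsilon$, the function $1/(1-t)$ is a scale, and $R_E\to r_0$. With $q=c_0/(c_0+c_1)$, we also have $R_*\to qr_0+(1-q)r_1$.

On $\{a=0\}$ we have $H=1$. The conditions $H\le h$ and $D_*\le\varepsilon$ imply $D_E\le h\varepsilon/\lambda_{\min}$, so by (A.4) they hold together with $a=1$ with probability $o(\varepsilon)$. Therefore $V_t(h)\to0$ for $h<1$, and $V_t(h)\to q(1-q)(r_1-r_0)>0$ for $h\ge1$. Since $H\ge1/M$, case (i) applies. □

### A.5 Proof of Theorem 2

**Lemma 3.** *Let $B$ be an event with $P(B,D_*\le\varepsilon)\sim k\varepsilon^\xi$, where $k,\xi>0$. Suppose that, given $B\cap\{D_*\le\varepsilon\}$, the ratio $T=D_*/D_E$ converges in law to $T_0$. Then $P(B,D_E\le\varepsilon)/(k\varepsilon^\xi)\to\mathbb ET_0^\xi$.*

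*Proof.* By (1), $T\le M$. Condition on $B\cap\{D_*\le M\varepsilon\}$, which contains $B\cap\{D_E\le\varepsilon\}$, and put $S=D_*/(M\varepsilon)$. For $s\in(0,1]$ and every continuity point $z$ of the law of $T_0$, the conditional probability of $\{S\le s,T\le z\}$ tends to $s^\xi P(T_0\le z)$.

So $(S,T)$ converges in law to an independent pair whose first coordinate is atomless. The event $\{D_E\le\varepsilon\}$ equals $\{S\le T/M\}$, and its conditional probability tends to $\mathbb E(T_0/M)^\xi$. Multiplying by $P(B,D_*\le M\varepsilon)\sim kM^\xi\varepsilon^\xi$ proves the lemma. □

**Step 1.** For a bounded function $u$ on $(0,1]$, put $A_\tau[u]=\tau\int_0^1u(\varepsilon)\varepsilon^{\tau-1}d\varepsilon$. This is an average under a probability measure that concentrates at 0 as $\tau\downarrow0$.

Let $(B,\xi,k,p)$ be either $(\text{whole space},\alpha,c,q)$ or $(\{\ell_*=1\},\alpha',c',q')$. The function $u_B(\varepsilon)=P(B,D_E\le\varepsilon)/(k\varepsilon^\xi)$ is bounded, because $D_*\le MD_E$. We show that
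$$A_\tau[u_B]\to p\qquad(\tau\downarrow0).\tag{A.5}$$

Take $G(t)=(1-t)^{-\xi}$ and $\tau=\xi(1-\beta)$. The identity $d^{-\xi\beta}=1+\xi\beta\int_0^1\mathbf 1_{d\le\varepsilon}\,\varepsilon^{\tau-1-\xi}d\varepsilon$, valid for $0<d\le1$, gives
$$\tau\,\mathbb E[D_E^{-\xi\beta};B]=\xi k\,A_\tau[u_B]+o(1),$$
$$\tau\,\mathbb E[D_*^{-\xi\beta};B]\to\xi k,\qquad\tau\,\mathbb E[D_*^{-\xi\beta}/H_\xi;B]\to\xi kp.$$
Since $H_\xi\ge M^{-\xi}$, we have $H_\xi^{-\beta}\to1/H_\xi$ uniformly. Hence $\tau\,\mathbb E[W_\beta;B]\to\xi kp$.

On $\{D_E<1/(2M)\}$, the event $B$ is determined by $(x,y)$. By Lemma 1, the contributions of this set to $\mathbb E[W_\beta;B]$ and $\mathbb E[D_E^{-\xi\beta};B]$ agree up to a factor tending to 1. The remaining contributions are at most $(2M)^\xi$. This proves (A.5).

**Step 2.** Call the two functions $u_B$ respectively $u$ and $v$. The hypotheses give $\phi R_*[\phi]\sim c'(\phi/c)^{1+\theta}$. For $\varepsilon<1/(2M)$ and $\phi=\phi_E(1-\varepsilon)=c\varepsilon^\alpha u(\varepsilon)$, (1) gives $\phi R_E[\phi]=c'\varepsilon^{\alpha'}v(\varepsilon)$. Therefore
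$$\frac{R_E[\phi]}{R_*[\phi]}=(1+o(1))\,\frac{v(\varepsilon)}{u(\varepsilon)^{1+\theta}}.\tag{A.6}$$
If the lower limit of this ratio exceeds some $L\ge0$, then $v\ge Lu^{1+\theta}$ near 0. Jensen's inequality gives $A_\tau[v]\ge LA_\tau[u]^{1+\theta}-o(1)$, so $q'\ge Lq^{1+\theta}$ by (A.5). This proves the first claim.

Under the additional hypothesis, $u$ and $v$ converge by Lemma 3. Their limits are $q$ and $q'$ by (A.5), and (A.6) proves the second claim. □

To obtain (6), take $\alpha=1$. By (A.4), for each fixed $h$ the event $\{a=1,D_E\le h\varepsilon\}$ has probability $o(\varepsilon^{1+\theta})$. Under both conditionings, the quantities $1/H_1$, $1/H_{1+\theta}$ and $D_*/D_E$ therefore differ from $\mathbf 1_{a=0}$ by bounded terms tending to 0 in probability. Hence $q'=qr_0/(qr_0+(1-q)r_1)$.

## B Further Properties of the Ambiguity

### B.1 Other Measures of Dispersion Can Fail

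Let $w,w'\in(0,\infty)^M$ have mean 1, and write $h(w)=\frac1M\sum_i1/w_i$. Take two classes, and let $U$ be uniform on $(0,u_0)$ with $u_0<1/(2M)$. All members predict class 1. With probability $\frac12$, their doubts are a random permutation of $Uw$ and the prediction is right. Otherwise the doubts are a random permutation of $Uw'$ and the prediction is wrong.

Since $D_E=U$, we have $R_E\equiv\frac12$. For small $\varepsilon$, a member accepts a sample of the first kind with probability $\varepsilon h(w)/u_0$, and similarly for the second kind. So at small coverage
$$R_*=\frac{h(w')}{h(w)+h(w')}.$$
The ensemble thus wins exactly when the wrong samples have the larger $H_1$. Any measure of relative dispersion that reverses the $H_1$-order of two profiles predicts the wrong outcome for some ensemble.

The coefficient of variation is such a measure. For $w=(\frac15,\frac75,\frac75)$ and $w'=(\frac12,\frac12,2)$, the wrong samples have the larger variance, $\frac12$ against $\frac8{25}$. Yet $R_*=\frac7{17}<R_E$.

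### B.2 Approximate Agreement Does Not Suffice in (S1)

Give all samples of the last example the label $a=0$. On them, the members' probabilities differ by at most $2u_0$, which is as small as we like. With probability $p$, draw instead a sample labelled $a=1$, whose doubts are independent and uniform on $(0,\frac12)$ and whose prediction, class 1, is wrong.

Then (S2), (S3) and the density condition in (S1) hold. By (A.4), $R_E\to\frac12$. For small $p$, however, the limit of $R_*$ is close to $\frac7{17}$. The ensemble is therefore worse at every small coverage.

## C Bounds on the Maximum $\phi_0$

### C.1 Proof of Theorem 3

**Step 1.** If $D_E\le v$, then (1) gives $\frac1M\sum_i(2-D_i/v)_+\ge1$. Hence
$$P(D_E\le v)\le\frac1v\int_0^{2v}P(D_*\le s)\,ds\le2Cv.\tag{C.1}$$
For $s>0$, define
$$e_s=\frac1{\max(D_E,s)}-\frac1{MH}\sum_i\frac1{\max(D_i,s)}.$$
The subtracted term is at most $1/D_E$ by the definition of $H$, and at most $1/s$ because $H\ge1$. So $e_s\ge0$. Moreover, $e_s=0$ outside the event $B_s=\{\min_iD_i<s\}$, whose probability is at most $MCs$. Therefore
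$$\mathbb Ee_s\le\int_s^\infty\frac{P(D_E\le v,B_s)}{v^2}\,dv\le\int_s^\infty\frac{\min(2Cv,MCs)}{v^2}\,dv=2C\Bigl(1+\ln\frac M2\Bigr)\le2C\ln(2M).\tag{C.2}$$

**Step 2.** Put $L=8C\ln(2M)/(c\gamma)$ and $\delta=\varepsilon_0\exp(-L)$, and let
$$\psi(d)=\int_\delta^{\varepsilon_0}\mathbf 1_{d\le s}\frac{ds}{s^2}=\frac1{\max(d,\delta)}-\frac1{\max(d,\varepsilon_0)}.$$
Then $\psi(D_E)-\frac1{MH}\sum_i\psi(D_i)=e_\delta-e_{\varepsilon_0}$. If $D_E\le\varepsilon_0$, all the losses coincide, and otherwise $\psi(D_E)=0$. In both cases,
$$\Bigl|(\ell_E-r)\psi(D_E)-\frac1{MH}\sum_i(\ell_i-r)\psi(D_i)\Bigr|\le e_\delta+e_{\varepsilon_0}.$$
The hypotheses give $\mathbb E[(\ell_*-r)/H;D_*\le s]\le-c\gamma s$ for $s\le\varepsilon_0$. Taking expectations and using (C.2), we obtain
$$\int_\delta^{\varepsilon_0}\mathbb E[\ell_E-r;D_E\le s]\,\frac{ds}{s^2}\le-c\gamma L+4C\ln(2M)=-\frac{c\gamma L}2.$$

**Step 3.** Since $\int_\delta^{\varepsilon_0}ds/s=L$, some $s\in[\delta,\varepsilon_0]$ has $\mathbb E[\ell_E-r;D_E\le s]\le-c\gamma s/2$. Put $\phi'=P(D_E\le s)$.

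Because $\ell_E-r\ge-1$, we have $\phi'\ge c\gamma s/2\ge\phi_0$. By (C.1), $R_E[\phi']\le r-c\gamma/(4C)$. Finally, $\phi_0\le c\varepsilon_0\le P(D_*\le\varepsilon_0)$, so $R_*[\phi]\ge r$ for all $\phi\le\phi_0$. □

### C.2 Proof of Theorem 4

**Step 1: the construction.** Let $0<\gamma\le10^{-4}$, and put $\nu=6\gamma$, $b=(M+1)/M$ and $\varepsilon_0=\nu/(4M)$. Independently and uniformly, draw $U\in(0,\frac14)$, an index $I\in\{1,\dots,M\}$ and a type in $\{0,1,2\}$. There are two classes, and member $i$ gives class 1 probability $1-D_i>\frac12$, as follows.

| Type | $D_I$ | $D_i$ for $i\ne I$ | $D_E$ | $1/H$ |
|---|---|---|---|---|
| 0 | $U$ | $U$ | $U$ | $1$ |
| 1 | $U/M$ | $bU$ | $U$ | $(M+1)/(2M)$ |
| 2 | $U/M$ | $\frac12-U$ | above $\frac18$, strictly decreasing in $U$ | at most $8U$ |

On type $j$, the prediction is wrong with probability $\frac12+g_j(U)$; we call $g_j$ the *excess*. Given a continuous function $g:(0,\infty)\to[-\frac1{20},\frac1{20}]$, set $g_1=g$ and
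$$g_0(u)=-\nu-\frac{(M+1)g(Mu)+(M-1)g(u/b)}{2M},$$
$$g_2(Md)=-g_0(d)-g(Md)-\frac{M-1}{M+1}\,g(d/b)\qquad(0<d\le\varepsilon_0).$$
For $u>\nu/4$, set $g_2(u)=\frac12$. All three functions take values in $[-\frac12,\frac12]$.

**Step 2: the member.** The law of $D_*$ has five components: one for type 0, and two for each other type, according to whether the selected member is $I$. Each has density at most $\frac43$, so $C=\frac{20}3$ is valid.

At $d\le\varepsilon_0$, four components are present. In units of $\frac43$, their densities are $1,\ 1,\ \frac{M-1}{M+1},\ 1$, and their excesses are $g_0(d),\ g(Md),\ g(d/b),\ g_2(Md)$. The total excess is zero by the choice of $g_2$. Thus $R_*(1-\varepsilon)=\frac12$ for $\varepsilon\le\varepsilon_0$, which includes every coverage up to $4\varepsilon_0=6\gamma/M$.

Now weight by $1/H$ and integrate over $d\le\varepsilon\le\varepsilon_0$, in the same units. Types 0 and 1 together have mass $2\varepsilon$ and excess $-\nu\varepsilon$. Type 2 has mass at most $4M\varepsilon^2\le\nu\varepsilon$ and excess at most $\nu\varepsilon/2$. Hence $c=\frac83$ is valid, and
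$$\rho_1(1-\varepsilon)\le\frac12-\frac{\nu/2}3=\frac12-\gamma.$$
So the hypotheses of Theorem 3 hold. Since $\phi_E(1-s)=8s/3$ for $s\le\frac18$, the function $1/(1-t)$ is a scale, and Assumption 1 holds by (3).

**Step 3: the ensemble.** The ensemble accepts type 2 in decreasing order of $U$. The part with excess $\frac12$ comes first and has more mass than the rest, so type 2 contributes a nonnegative excess at every threshold. At threshold $1-s$, types 0 and 1 contribute $\frac43\int_0^{\min(s,1/4)}(g_0+g)(u)\,du$, where
$$(g_0+g)(u)=-\nu+\frac{(M+1)\,[g(u)-g(Mu)]+(M-1)\,[g(u)-g(u/b)]}{2M}.\tag{C.3}$$

For (a), let $g(u)$ be $\sigma\ln(1/u)$ clipped to $[-\frac1{20},\frac1{20}]$, where $\sigma=4\nu/\ln M$. The lower clipping is inactive on $(0,M/4]$. The upper clipping is inactive above $\delta=M^{-1/(480\gamma)}$, and $6\delta<\frac18$.

We use $b<2$ and $(M-1)\ln b\le1-1/M\le\ln M$. For $2\delta\le u\le\frac14$, (C.3) is at least $-\nu+\frac12\sigma\ln M=\nu$. For all $u$, it is at least $-\nu-\sigma\ln M/(2M)\ge-2\nu$. The integral is therefore positive whenever $s>6\delta$, and hence at every coverage above $16\delta$. This proves the two displayed properties in (a). Together with Theorem 3, they place the best $\phi_0$ between $(2\gamma^2/M)(2M)^{-20/\gamma}$ and $16M^{-1/(480\gamma)}$.

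For (b), let $g(u)=\frac1{20}\cos(\omega\ln u)$ with $\omega=\pi/\ln M$, so that $g(Mu)=-g(u)$. Then (C.3) equals $-\nu+\frac1{20}\operatorname{Re}(zu^{\mathrm i\omega})$, where
$$z=1+\frac{M+1}{2M}-\frac{M-1}{2M}\,b^{-\mathrm i\omega},\qquad|z|\ge1.$$
Its average over $(0,s)$ is $-\nu+\frac1{20}\operatorname{Re}\bigl(zs^{\mathrm i\omega}/(1+\mathrm i\omega)\bigr)$. Choose $\gamma$ so small that $20\nu\sqrt{1+\omega^2}<1$. The average is then positive along a sequence $s\to0$, and at the corresponding coverages $R_E>\frac12=R_*$. □
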